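\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A\arabic{assume}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The price of a single set of weights in dual frame surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The optimal dual frame estimators of Hartley and of Fuller and Burmeister weight each variable differently, whereas statistical agencies need one set of weights for all variables. We determine what this requirement costs. For $p$ bounded variables and stratified multistage designs of effective sample size $\nu$, the minimax excess mean squared error of the worst served variable is of exact order $\min(1,p/\nu)$, in units of the usual sampling variance. So a single set of weights can always be made asymptotically optimal for every variable if and only if $p=o(\nu)$. The upper bound is attained by explicit, exactly unbiased weights, for any fixed number of frames. The lower bound holds for all weights, however they depend on the responses, and even when the optimal coefficients are known. When errors are summed over variables, we obtain matching bounds in terms of the eigenvalues of the variables; here the upper bound needs only second moment conditions on the designs. In a normal model for clustered samples we find the limiting price exactly. It is zero until the number of variables reaches the number of respondents, and then rises to the loss incurred by averaging the two samples.
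\end{abstract}

\noindent{\bf Keywords}: Calibration, Hartley estimator, Internal consistency, Minimax risk, Multipurpose surveys.

\section{Introduction}\label{sec:intro}

A survey is usually released with one weight per respondent, and that weight is used for every estimate. This makes the estimates internally consistent: the estimate of a sum is the sum of the estimates. When samples come from overlapping frames, the practice conflicts with efficiency. The estimators of \citet{H62} and \citet{FB72} mix the samples in the proportions that minimize the variance, and these proportions change from one variable to the next. The standard estimators with common weights are in general not optimal under complex designs. \citet{L11,L21} reviews the choice between the two.

\citet{RART13} bring many dual frame estimators into the calibration framework of \citet{DS92}. They meet the conflict twice: in choosing the mixing coefficient, and in deciding whether to require, as \citet{RW10} do, that the two samples agree on the overlap. They suggest imposing such constraints for selected variables and using the resulting weights throughout. This raises a basic question. Once the weights may depend on the responses, how many variables can one set of weights serve optimally, and how much is lost beyond that number?

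We answer this question. Let $N$ be the population size and $\nu$ the effective sample size, so that estimated totals of bounded variables have variance of order at most $N^2/\nu$. Our main result, Theorem~\ref{th:main}, says that with $p$ variables the unavoidable excess error of the worst served variable is of order
\[
\frac{N^2}{\nu}\,\min\Big(1,\frac p\nu\Big).
\]
If each variable may have its own weights, the excess is $O(N^2/\nu^2)$ whatever $p$ is. The growth with $p$ is therefore due to internal consistency alone. The result is design based and holds in finite samples.

Section~\ref{sec:rev} sets out notation and earlier work. Section~\ref{sec:arb} turns any list of variable-specific estimates into one set of weights and bounds the total loss. Section~\ref{sec:multi} constructs unbiased weights that protect each variable separately. Section~\ref{sec:low} shows that both bounds have the best possible order and computes the exact price in a normal model. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

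\section{Weighted estimation in dual frame surveys}\label{sec:rev}

Let frames $\mathcal A_1,\dots,\mathcal A_Q$ cover $\U=\{1,\dots,N\}$, and let a sample be drawn independently from each. The sample from frame $q$ is described by random design weights $d_{qk}\ge0$, which vanish when $k$ is not selected and satisfy $E\,d_{qk}=1$ for $k\in\mathcal A_q$. Write $s$ for the set of all selected units. Fix shares $\alpha_{qk}\ge0$ with $\sum_q\alpha_{qk}=1$ and $\alpha_{qk}=0$ for $k\notin\mathcal A_q$. The \emph{basic weights} $d_k^\circ=\sum_q\alpha_{qk}d_{qk}$ then have mean one.

Unit $k$ carries a column vector $y_k=(y_{1k},\dots,y_{pk})^T$. We wish to estimate $Y=\sum_{k\in\U}y_k$, and the basic estimator is $\hat Y=\sum_kd_k^\circ y_k$. A \emph{weighted estimator} is any estimator of the form
\begin{equation}\label{eq:weighted}
T=\sum_{k\in s}w_ky_k ,
\end{equation}
where the real numbers $w_k$ are common to the $p$ variables. They may depend in any way on the designs, the samples and all the observed responses.

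With two frames $A$ and $B$, let $a$, $b$ and $ab$ be the domains of units in $A$ only, in $B$ only and in both. The subscripts $ab$ and $ba$ mark estimates for the overlap computed from sample $A$ and from sample $B$. For variable $j$, put
\begin{equation}\label{eq:FB}
\hat Y_j(\eta,\kappa)=\hat Y_{j,a}+\hat Y_{j,b}+\eta\hat Y_{j,ab}+(1-\eta)\hat Y_{j,ba}+\kappa(\hat N_{ab}-\hat N_{ba}).
\end{equation}
\citet{H62} minimizes the variance over $\eta$ with $\kappa=0$, and \citet{FB72} minimize it over both coefficients. \citet{LR06} extend these estimators to more frames. The minimizers depend on $j$, so the vector of optimal estimates need not have the form \eqref{eq:weighted}. The estimators of \citet{B86}, \citet{KA86} and \citet{SR96} do have that form; \citet{LR00} compare their efficiencies with those of the optimal estimators. For two frames we take the basic weights to be those with $\eta=1/2$ and $\kappa=0$.

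The differences $\hat Y_{j,ab}-\hat Y_{j,ba}$ have mean zero and are called \emph{zero functions}. For a fixed list of variables, it is well known that they can all be used as regressors to obtain common weights \citep{SW96,RN97,M04}. \citet{S19} develops limit theory for calibrated estimators from merged samples, and \citet{MK26} derive efficiency bounds for a parameter of fixed dimension. We know of no earlier result on how the loss grows with $p$, and of no lower bound that separates the class \eqref{eq:weighted} from the variable-specific estimators.

Below, $\|\cdot\|$ is the Euclidean norm, $\|v\|_M^2=v^TMv$, and $\preceq$ is the usual order on symmetric matrices. The letters $c$ and $C$ denote positive absolute constants.

\section{Calibration on variable-specific estimates: general designs}\label{sec:arb}

In this section the loss is $\|T-Y\|^2$. The variables may be rescaled to reflect their importance, and are then normalized so that $\|y_k\|\le1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma=N^{-1}\sum_{k\in\U}y_ky_k^T$, and define
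\[
\theta(\nu)=\sum_{i=1}^p\min(\lambda_i,1/\nu)\ \le\ \min(1,p/\nu).
\]

Let $\tilde Y$ be any estimator of $Y$. Its entries could be Fuller--Burmeister estimates, or estimates from a different working model for each variable. We treat them as benchmarks in a ridge calibration:
\begin{equation}\label{eq:ridge}
w_k=d_k^\circ\big\{1+y_k^T(S+\rho I)^{-1}(\tilde Y-\hat Y)\big\},\qquad S=\sum_kd_k^\circ y_ky_k^T .
\end{equation}
Ridge weights are due to \citet{BC84}, and \citet{MR09} use them with several working models. The idea of making incoherent estimates coherent by projection appears in \citet{vEC15}. We need two assumptions.

\begin{assume}\label{as:var}
For every variable $u$, $V(\sum_kd_k^\circ u_k)\le(N/\nu)\sum_{k\in\U}u_k^2$.
\end{assume}

\begin{assume}\label{as:two}
The vector $d^\circ$ is a sum of independent nonnegative vectors $d^{(1)},\dots,d^{(L)}$. For some $\varphi\in(0,1]$, their means $a_{lk}=E\,d_k^{(l)}$ satisfy
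\[
\sum_{k\in\U}(1-a_{lk})^2y_ky_k^T\succeq\varphi N\Sigma,\qquad l=1,\dots,L .
\]
\end{assume}

Assumption~\ref{as:var} defines the effective sample size. For fixed size designs with $\pi_{kk'}\le\pi_k\pi_{k'}$ for $k\ne k'$, the Sen--Yates--Grundy formula shows that it holds with $\nu=N\pi_{\min}/2$, where $\pi_{\min}$ is the smallest inclusion probability.

In Assumption~\ref{as:two} the pieces can be the two samples of a dual frame survey. It then holds, \emph{whatever the designs}, as soon as $\sum_{k\in ab}y_ky_k^T\succeq4\varphi N\Sigma$. For totals over the overlap it always holds, with $L=2$ and $\varphi=1/4$.

\begin{theorem}\label{th:sum}
Suppose that $\|y_k\|\le1$ for all $k$, that \ref{as:var} and \ref{as:two} hold, and that $0<\rho\le N/\nu$. For every estimator $\tilde Y$, the weights \eqref{eq:ridge} give
\[
E\|T-Y\|^2\le E\|\tilde Y-Y\|^2+\frac{2L}{\varphi}\,\frac{N^2}{\nu}\,\theta(\nu).
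\]
\end{theorem}

The excess is $o(N^2/\nu)$ when $p=o(\nu)$. It can also be negligible for arbitrarily many correlated variables. For instance, $\lambda_i=O(i^{-a})$ with $a>1$ gives $\theta(\nu)=O(\nu^{-1+1/a})$.

Spectral bounds for reweighting are known in kernel quadrature, for independent and identically distributed points \citep{Bach17,HOL22,Hay26}. Here the dependence within each sample is arbitrary. The reason is that the error of one sample can be absorbed by the weights of the other, which is independent of it.

Some such independence is needed. Divide $\U$ into $p\le\nu$ cells of equal size, let $y_k$ be the vector of cell indicators, and let $\tilde Y=Y$ be known. Draw a single sample by omitting each cell independently with probability $p/(2\nu)$. Then \ref{as:var} holds and $\theta(\nu)=p/\nu$, but the omitted cells give every weighted estimator a risk of at least $N^2/(2\nu)$.

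\section{Calibration on zero functions: multistage designs}\label{sec:multi}

A small total loss does not protect an individual variable. We now obtain a guarantee for each variable, under the usual with-replacement description of a stratified multistage design.

\begin{assume}\label{as:psu}
Each frame is divided into strata. In stratum $h$ there are $m_h\ge3$ identically distributed draws, and all draws are independent. Draw $i$ gives weights $d_k^{hi}\ge0$ with $\sum_kd_k^{hi}\le N/\nu$. The weight $d_{qk}$ is the sum of $d_k^{hi}$ over the draws from frame $q$.
\end{assume}

A draw consists of a primary unit together with any subsample from it. When the draws carry comparable total weights and $Q$ is fixed, $\nu$ is of the order of their number $m=\sum_hm_h$. Assumption~\ref{as:psu} implies \ref{as:var}, by the Cauchy--Schwarz inequality applied within each draw. It also implies \ref{as:two} with $L=2$ and $\varphi=1/9$, by dividing the draws of each stratum as evenly as possible into two groups.

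\subsection{Construction of the weights}

Let $\zeta_{qk}\in\mathbb R^J$, $k\in\mathcal A_q$, be vectors that are observed on selected units and satisfy $\|\zeta_{qk}\|\le\Gamma$ and $\sum_q\sum_{k\in\mathcal A_q}\zeta_{qk}=0$. They may involve the responses. For a draw from frame $q$, put $z_{hi}=\sum_kd_k^{hi}\zeta_{qk}$. Then $Z=\sum_{h,i}z_{hi}$ is a vector of zero functions.

A \emph{split} is a choice of $\lfloor m_h/3\rfloor$ disjoint ordered triples of draws in each stratum. Let $c_h=m_h/\lfloor m_h/3\rfloor$, so that $c_h\le5$. Fix $\tau>0$. For a split with triples $t=(i,i',i'')$, where $h$ is the stratum of $t$, define
\[
z_t=\sqrt{c_h/2}\,(z_{hi}-z_{hi'}),\qquad Z^*=\sum_tc_hz_{hi''},
\]
\[
\Omega=\sum_tz_tz_t^T+\tau I,\qquad g_t=z_t^T\Omega^{-1}Z^* .
\]
Give draw $i$ the factor $1-\sqrt{c_h/2}\,g_t$, draw $i'$ the factor $1+\sqrt{c_h/2}\,g_t$, and all remaining draws the factor one. Let $f_{hi}$ be the average factor over all splits. With $q(h)$ the frame of stratum $h$, the final weights are
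\begin{equation}\label{eq:cross}
w_k=\sum_{h,i}f_{hi}\,\alpha_{q(h)k}\,d_k^{hi}.
\end{equation}

This is a ridge version of the optimal regression estimator \citep{M87}. The coefficient is estimated on some draws and applied to others, a device that goes back to \citet{Mi59}. Its analysis uses the leave-one-out method familiar from \citet{BE02} and \citet{MoRo22}.

\subsection{Finite sample properties}

\begin{theorem}\label{th:each}
Suppose that \ref{as:psu} holds and $\tau\ge1000\,\Gamma^2N^2/\nu^2$. Let $u$ be any variable, let $\hat U=\sum_kd_k^\circ u_k$, and let $T(u)=\sum_kw_ku_k$ with the weights \eqref{eq:cross}. Then $T(u)$ is unbiased for the total of $u$. Moreover, for every $\beta\in\mathbb R^J$,
\[
V\{T(u)\}\le V(\hat U-\beta^TZ)+\tau\|\beta\|^2+505\,J\,\frac{N^2}{\nu^2}\max_{q,\;k\in\mathcal A_q}\big(\alpha_{qk}u_k-\beta^T\zeta_{qk}\big)^2 .
\]
\end{theorem}

No condition is placed on the correlations among the zero functions or on the domain sizes. For two frames, take $\zeta_{Ak}=-\zeta_{Bk}=(y_k^T,1)^T$ on the overlap and zero elsewhere.

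\begin{corollary}\label{co:FB}
Consider two frames. Suppose that \ref{as:psu} holds and that $|y_{jk}|\le1$ for all $j,k$.

(i) There is an unbiased weighted estimator such that, for all $j$, $\eta$ and $\kappa$,
\[
V(T_j)\le V\{\hat Y_j(\eta,\kappa)\}+C(1+|\eta|+|\kappa|)^2\,\frac{N^2}{\nu}\,\frac p\nu .
\]

(ii) For each $\varepsilon\in(0,1)$ there is a weighted estimator with $(1-\varepsilon)d_k^\circ\le w_k\le(1+\varepsilon)d_k^\circ$ in every sample such that, for all $j$, $\eta$ and $\kappa$,
\[
E(T_j-Y_j)^2\le V\{\hat Y_j(\eta,\kappa)\}+C(1+|\eta|+|\kappa|)^2\,\frac{N^2}{\nu}\,\frac{p\log(m+p)}{\varepsilon^2\nu}.
\]
\end{corollary}

The weights do not involve $\eta$ or $\kappa$, so each variable may be compared with its own unknown optimum. With $Q$ frames one includes the zero functions of every domain and every pair of frames covering it. Then $J$ and $\Gamma^2$ are $O(p)$ for fixed $Q$, and Theorem~\ref{th:each} gives the same comparison with the estimators of \citet{LR06}.

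\section{Limits of a single set of weights}\label{sec:low}

\subsection{A lower bound for every spectrum}

A weighted estimator always lies in the linear span of the sampled vectors $y_k$. When the two frames cluster the population differently, the efficient estimate can be far from this span.

\begin{theorem}\label{th:low}
There are absolute constants $c$ and $C$ with the following property. Let $\nu$ be a positive integer, let $\ell_1\ge\dots\ge\ell_p>0$ have sum at most one, and suppose that
\[
\theta_0=\sum_i\min(\ell_i,1/\nu)\ge C/\nu .
\]
Then there are two complete frames with designs satisfying \ref{as:psu}, numbers $\eta_j\in\{1/3,2/3\}$, and a family of populations such that:

(i) In each population, $\|y_k\|\le1$ and $\lambda_{i+1}\le\ell_i$ for $1\le i<p$. The number $\eta_j$ is Hartley's optimal coefficient for variable $j$, and the variances $V_j=V\{\hat Y_j(\eta_j,0)\}$ satisfy $\sum_jV_j\le\theta_0N^2/\nu$.

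(ii) For every weighted estimator $T$, some population in the family has
\[
E\|T-Y\|^2\ge\sum_jV_j+c\,\frac{N^2}{\nu}\,\theta_0 .
\]
If all $\ell_i$ equal $1/p$, the populations also satisfy $|y_{jk}|\le p^{-1/2}$.
\end{theorem}

The $\eta_j$ are the same throughout the family, so the loss does not come from having to estimate them. By (i), the loss is at least a fixed fraction of the total variance of Hartley's estimators. Any population with $\lambda_{i+1}\le\ell_i$ has $\theta(\nu)\le\theta_0+1/\nu\le2\theta_0$. Theorem~\ref{th:sum} is therefore sharp, up to a constant, for every such bound on the spectrum.

\subsection{The minimax price}

Fix $K\ge1$, and let $V_j^*$ be the smallest variance of \eqref{eq:FB} over $|\eta|,|\kappa|\le K$. Define the price of a single set of weights by
\[
\mathcal P(p,\nu)=\sup_{\text{surveys}}\ \inf_T\ \sup_{|y_{jk}|\le1}\ \max_{j\le p}\ \frac{E(T_j-Y_j)^2-V_j^*}{N^2/\nu}.
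\]
The outer supremum is over all $N$ and all pairs of frames and designs that satisfy \ref{as:psu}. The infimum is over weighted estimators.

\begin{theorem}\label{th:main}
For all integers $p,\nu\ge C$,
\[
c\min(1,p/\nu)\le\mathcal P(p,\nu)\le CK^2\min(1,p/\nu).
\]
In particular, as $\nu\to\infty$, the price tends to zero if and only if $p=o(\nu)$. The same holds if $V_j^*$ is defined with $\kappa=0$.
\end{theorem}

\begin{proof}
For $p\le\nu$ the upper bound is Corollary~\ref{co:FB}(i). For $p>\nu$ use the basic weights, whose variance is at most $N^2/\nu$. For the lower bound apply Theorem~\ref{th:low} with $\ell_i=1/p$, so that $\theta_0=\min(1,p/\nu)$, and multiply the variables by $\sqrt p$. Since $V_j^*\le V_j$, the $p$ excess errors add up to at least $cp\,\theta_0N^2/\nu$. Hence one of them is at least $c\,\theta_0N^2/\nu$.
\end{proof}

Two comparisons are useful. If each variable may have its own weights, Corollary~\ref{co:FB}(i) can be applied to one variable at a time, and the price is $O(K^2/\nu)$ for all $p$. If the weights may not depend on the responses, the price is at least $c$ even for one variable. Indeed, the case $p=\nu$ exhibits a badly served variable, and such weights do not change when the other variables are removed.

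\subsection{The exact price in a normal model}

The constants above are crude, but the price can be found exactly in the following model. Each of two samples has $m_0$ clusters of $\bar n\ge2$ respondents, so there are $n=2m_0\bar n$ respondents in all. Each response vector is $N(\mu,I_p)$, with $p$ even. The odd coordinates are constant within clusters of sample $A$, and the even coordinates are constant within clusters of sample $B$. Apart from these ties, all values are independent. Hartley's optimal estimator of $\mu_j$ then has variance $1/r$, where $r=m_0(\bar n+1)$.

\begin{theorem}\label{th:exact}
Let $\bar n$ be fixed, $m_0\to\infty$ and $p/n\to\gamma\in(0,\infty]$. Then, with the infimum taken over weighted estimators,
\[
\inf_T\sup_{\mu\in\mathbb R^p}\frac{E\|T-\mu\|^2}{p/r}\ \longrightarrow\ 1+\frac{(\bar n-1)^2}{4\bar n}\Big(1-\frac1\gamma\Big)_+ .
\]
\end{theorem}

In this model internal consistency is asymptotically free up to one variable per respondent. With clusters of ten and two variables per respondent, the best weights have about twice the risk of Hartley's estimators. For $\gamma=\infty$ the limit is the risk ratio of the fixed choice $\eta=1/2$, so that looking at the responses no longer helps.

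\section{Conclusions}\label{sec:concl}

Whether optimality and internal consistency conflict in a dual frame survey depends on the number of variables. While that number is small relative to the effective sample size, one set of unbiased weights is asymptotically as good as the Hartley and Fuller--Burmeister estimators for each variable. Once it is comparable to the effective sample size, there are surveys in which every weighting method loses a fixed fraction of efficiency. For the total error, the number of variables can be replaced by the effective number $\nu\theta(\nu)$.

The lower bounds are worst-case statements, and a particular survey may pay much less. The guarantee for individual variables assumes at least three with-replacement draws per stratum, and its constants are too large to guide the choice of $\tau$ in practice. We have not determined whether the logarithm in Corollary~\ref{co:FB}(ii) is needed. Variance estimation for the proposed weights also remains to be studied.

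\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection*{Proof of Theorem~\ref{th:sum}}

Put $F=\rho(S+\rho I)^{-1}$ and $\xi=\hat Y-Y$. Then $T-Y=(I-F)(\tilde Y-Y)+F\xi$. The eigenvalues of $F$ lie in $(0,1]$. Convexity of the square, applied in an eigenbasis of $F$, gives
\[
\|T-Y\|^2\le\|\tilde Y-Y\|^2+\xi^TF\xi .
\]
Write $\xi=\sum_l\xi_l$ with $\xi_l=\sum_k(d_k^{(l)}-a_{lk})y_k$. Define $F_l$ in the same way as $F$, with $d^\circ-d^{(l)}$ in place of $d^\circ$. Then $F\preceq F_l$, and $F_l$ is independent of $\xi_l$. Hence
\begin{equation}\label{eq:pieces}
E\,\xi^TF\xi\le L\sum_lE\,\xi_l^TF_l\xi_l=L\sum_l\tr\{E(F_l)\Cov(\xi_l)\}.
\end{equation}

We bound $E(F_l)$ with the ridge identity
\begin{equation}\label{eq:id}
\omega\,v^T\Big(\sum_kx_kx_k^T+\omega I\Big)^{-1}v=\min_h\Big\{\Big\|v-\sum_kh_kx_k\Big\|^2+\omega\sum_kh_k^2\Big\},\qquad\omega>0 .
\end{equation}
Let $f=d^\circ-d^{(l)}$, and fix nonrandom $v$ and $h$. Use \eqref{eq:id} with $x_k=\sqrt{f_k}\,y_k$ and trial coefficients $\sqrt{f_k}\,h_k$ to obtain
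\[
v^TF_lv\le\Big\|v-\sum_kf_kh_ky_k\Big\|^2+\rho\sum_kf_kh_k^2 .
\]
We have $Ef_k=1-a_{lk}\le1$. By independence, $f$ satisfies the variance bound in \ref{as:var}. Apply this bound to each coordinate of $h_ky_k$ and use $\|y_k\|\le1$ and $\rho\le N/\nu$. This gives
\[
v^TE(F_l)v\le\Big\|v-\sum_k(1-a_{lk})h_ky_k\Big\|^2+\frac{2N}\nu\sum_kh_k^2 .
\]
Minimizing over $h$ by \eqref{eq:id} and using \ref{as:two}, we find $E(F_l)\preceq(I+\varphi\nu\Sigma/2)^{-1}$. Also $\sum_l\Cov(\xi_l)=\Cov(\xi)\preceq(N^2/\nu)\Sigma$ by \ref{as:var}. So \eqref{eq:pieces} is at most
\[
L\,\frac{N^2}\nu\sum_i\frac{\lambda_i}{1+\varphi\nu\lambda_i/2}\le\frac{2L}\varphi\,\frac{N^2}\nu\,\theta(\nu).
\]
\qed

\subsection*{Proof of Theorem~\ref{th:each}}

Let $u_{hi}=\sum_kd_k^{hi}\alpha_{q(h)k}u_k$. For a given split, put $u_t=\sqrt{c_h/2}\,(u_{hi}-u_{hi'})$ and $\hat\beta=\Omega^{-1}\sum_tz_tu_t$. Writing ``av'' for the average over splits, we have
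\[
T(u)=\hat U-\operatorname{av}\sum_tg_tu_t=\hat U-\operatorname{av}(\hat\beta^TZ^*).
\]
Let $\Psi=\Cov(Z)$. For each split, $Z^*$ is independent of $\hat\beta$, has mean $EZ=0$, and has covariance $\sum_hc_hm_h\Cov(z_{h1})\preceq5\Psi$. So $T(u)$ is unbiased. Each draw is the third member of a triple in a fraction $1/c_h$ of the splits, and therefore $\operatorname{av}Z^*=Z$.

Within a split the pairs $(u_t,z_t)$ are independent. They satisfy $E\sum_tz_tz_t^T=\Psi$ and
\[
R(\beta):=V(\hat U-\beta^TZ)=\sum_tE(u_t-\beta^Tz_t)^2 .
\]
Let $G(\beta)=R(\beta)+\tau\|\beta\|^2$, with minimizer $\beta_0$. Then
\begin{equation}\label{eq:quad}
G(\beta)=G(\beta_0)+\|\beta-\beta_0\|_{\Psi+\tau I}^2 .
\end{equation}
Put $D=E\|\hat\beta-\beta_0\|^2_{\Psi+\tau I}$ and $\bar\beta=E\hat\beta$. Neither depends on the split.

\medskip\noindent\emph{Step 1: reduction to $D$.} Write
\[
T(u)=(\hat U-\bar\beta^TZ)-\operatorname{av}\{(\hat\beta-\bar\beta)^TZ^*\}.
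\]
The vectors $\hat\beta-\bar\beta$ and $Z^*$ are centred and depend on disjoint sets of draws. Their inner product therefore has conditional mean zero given any single draw. The first term is a sum of functions of single draws, so the two terms are uncorrelated. By Jensen's inequality and \eqref{eq:quad},
\begin{equation}\label{eq:step1}
V\{T(u)\}\le R(\bar\beta)+5E\|\hat\beta-\bar\beta\|_\Psi^2\le G(\beta_0)+5D .
\end{equation}

\noindent\emph{Step 2: leaving out one triple.} Fix a split and put $e_t=u_t-\hat\beta^Tz_t$. The vector $\hat\beta$ minimizes $\hat G(\beta)=\sum_t(u_t-\beta^Tz_t)^2+\tau\|\beta\|^2$. Hence
\[
\hat D:=E\|\hat\beta-\beta_0\|_\Omega^2=G(\beta_0)-E\hat G(\hat\beta).
\]
Since $D=EG(\hat\beta)-G(\beta_0)$, it follows that
\[
D+\hat D=\sum_tE\{(u_t'-\hat\beta^Tz_t')^2-e_t^2\},
\]
where $(u_t',z_t')$ is an independent copy of $(u_t,z_t)$.

Let $\Omega_{-t}$ and $\hat\beta_{-t}$ be computed without triple $t$, and let $H_t=z_t^T\Omega_{-t}^{-1}z_t$. As $\|z_t\|^2\le10\,\Gamma^2N^2/\nu^2$,
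\[
H_t\le\delta:=\frac{10\,\Gamma^2N^2}{\tau\nu^2}\le\frac1{100}.
\]
Let $(H_t',e_t')$ be the value of $(H_t,e_t)$ when $(u_t,z_t)$ is replaced by its copy. The two pairs have the same distribution. The normal equations give $\hat\beta=\hat\beta_{-t}+\Omega_{-t}^{-1}z_te_t$, and likewise for the copy. Therefore
\[
u_t'-\hat\beta^Tz_t'=(1+H_t')e_t'-(z_t^T\Omega_{-t}^{-1}z_t')\,e_t .
\]
Using $|z_t^T\Omega_{-t}^{-1}z_t'|\le(H_tH_t')^{1/2}$, we obtain
\[
(u_t'-\hat\beta^Tz_t')^2-e_t'^2\le(2+\delta)H_t'e_t'^2+(1+\delta)(H_te_t^2+H_t'e_t'^2)+\delta H_te_t^2 .
\]
Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:step2}
D+\hat D\le5\,E\sum_tH_te_t^2 .
\end{equation}

\noindent\emph{Step 3: comparison with $\beta$.} Let $\Lambda$ be the maximum that appears in the theorem. Then $(u_t-\beta^Tz_t)^2\le10\Lambda N^2/\nu^2$, and so
\[
e_t^2\le20\Lambda N^2/\nu^2+4\{(\beta-\beta_0)^Tz_t\}^2+4\{(\hat\beta-\beta_0)^Tz_t\}^2 .
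\]
By the Sherman--Morrison formula, $H_t=(1+H_t)z_t^T\Omega^{-1}z_t$. Hence $\sum_tH_t\le1.01J$, and \eqref{eq:step2} yields
\[
D+\hat D\le101J\Lambda N^2/\nu^2+20\delta\|\beta-\beta_0\|_\Psi^2+20\delta\hat D .
\]
Since $\delta\le1/100$, we get $5D\le505J\Lambda N^2/\nu^2+\|\beta-\beta_0\|^2_\Psi$. Inserting this in \eqref{eq:step1} and using \eqref{eq:quad} gives $V\{T(u)\}\le G(\beta)+505J\Lambda N^2/\nu^2$. \qed

\subsection*{Proof of Corollary~\ref{co:FB}}

Here $J=\Gamma^2=p+1$. We have $\hat Y_j(\eta,\kappa)=\hat Y_j-\beta^TZ$, where $\beta_j=1/2-\eta$, $\beta_{p+1}=-\kappa$, and the other entries vanish. Both $\|\beta\|^2$ and $\Lambda$ are at most $(1+|\eta|+|\kappa|)^2$. Part (i) is Theorem~\ref{th:each} with the smallest admissible $\tau$.

For part (ii), let $\omega=m+p+1$ and choose $\tau$ so that $\delta=\varepsilon^2/(1000\log\omega)$. By Theorem~\ref{th:each}, the weights \eqref{eq:cross} satisfy the stated error bound. Now truncate every $g_t$ to $[-\varepsilon/2,\varepsilon/2]$. All factors then lie in $[1-\varepsilon,1+\varepsilon]$, and it remains to bound the effect of the truncation.

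Fix a split. The matrices
\[
X_t=(\Psi+\tau I)^{-1/2}\{E(z_tz_t^T)-z_tz_t^T\}(\Psi+\tau I)^{-1/2}
\]
are independent and centred, have norm at most $\delta$, and satisfy $\sum_tEX_t^2\preceq\delta I$. For such $J\times J$ matrices, the matrix Bernstein inequality \citep[Theorem~1.4]{T12} states that
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_tX_t\Big)\ge x\Big\}\le J\exp\Big\{-\frac{x^2}{2\delta(1+x/3)}\Big\}.
\]
Taking $x=1/2$ shows that $\Psi\preceq2\Omega$, except with probability at most $J\omega^{-11}$.

Condition on all the $z_t$, and suppose that $\Psi\preceq2\Omega$. Since $EZ^*=0$, each $g_t$ is a sum of at most $m/3$ independent centred terms bounded by $4\delta$. Its variance is at most $5z_t^T\Omega^{-1}\Psi\Omega^{-1}z_t\le10\delta$. The scalar Bernstein inequality gives
\[
\Pr(|g_t|>\varepsilon/2)\le2\exp\{-\varepsilon^2/(86\delta)\}\le2\omega^{-11}.
\]
So some truncation occurs in this split with probability at most $\omega^{-10}$.

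In every sample, $|g_t|\le4\delta m/3$ and $|u_t|\le\sqrt{10}\,N/\nu$ for $u=y_j$. Truncation therefore changes $\sum_tg_tu_t$ by at most $m^2N/\nu$. The change has $L^2$ norm at most $\omega^{-3}N/\nu$, and so does its average over splits.

Finally, $\nu\le m$ because $N\le E\sum_{q,k}d_{qk}\le mN/\nu$. Theorem~\ref{th:each} with $\beta=0$ thus bounds the variance before truncation by $505\,\omega N^2/\nu^2$. It follows that truncation adds at most $CN^2/\nu^2$ to the mean squared error. \qed

\subsection*{Proof of Theorem~\ref{th:low}}

\emph{Step 1: the designs.} Put $m_0=\lfloor10^{-6}\nu\theta_0\rfloor$ and $r=3m_0$. By the choice of $C$, we may assume that $m_0$ exceeds any given absolute constant. Let $\U$ be an array with $M$ rows and $\nu M$ columns, so that $N=\nu M^2$. We shall let $M\to\infty$ with everything else fixed. The first $m_0M$ columns form a stratum $\U_1$ of size $N_1=m_0M^2$, and the other columns form a second stratum.

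Each design makes $m_0$ draws in $\U_1$ and $\nu-m_0$ draws in the second stratum. A draw of design $A$ picks a row of the stratum uniformly, and then two cells of that row uniformly with replacement. A draw of design $B$ does the same with a column. Each selection has weight $M^2/2$. These designs satisfy \ref{as:psu}.

\medskip\noindent\emph{Step 2: the populations.} Let $\sigma_j^2=\min(\ell_j,1/\nu)/\theta_0$. These numbers are nonincreasing, add up to one, and are at most $1/(\nu\theta_0)\le1/3$. So the odd indices and the even indices each carry at least $1/3$ of their sum.

Set $y_k=0$ outside $\U_1$. On $\U_1$, variable $j$ equals $\sigma_j$ times a sign. The sign depends only on the row when $j$ is odd, and only on the column when $j$ is even. Thus $\|y_k\|\le1$ and $|y_{jk}|\le\sigma_j$.

Let $s_j^2\le\sigma_j^2$ be the variance of variable $j$ over $\U_1$. For odd $j$, the estimators from samples $A$ and $B$ have variances $N_1^2s_j^2/m_0$ and $N_1^2s_j^2/(2m_0)$. For even $j$ these are exchanged. Hence the optimal $\eta_j$ is $1/3$ for odd $j$ and $2/3$ for even $j$, and
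\[
V_j=\frac{N_1^2s_j^2}{r},\qquad\sum_jV_j\le\frac{N_1^2}{r}=\frac{N^2m_0}{3\nu^2}\le\frac{N^2}{\nu}\,\theta_0 .
\]

Now make the population random. Independently for each $j$, draw $\mu_j$ uniformly from $[-1,1]$, and then draw the signs independently with mean $\mu_j$. As $M\to\infty$, the matrix $\Sigma$ converges in probability to $(m_0/\nu)\diag\{\sigma_j^2(1-\mu_j^2)\}$ plus a matrix of rank at most one. The entries of this diagonal matrix are at most $10^{-6}\ell_j$. By interlacing, the event $\mathcal E$ that $\lambda_{i+1}\le\ell_i$ for all $i<p$ has probability tending to one. Our family consists of the populations in $\mathcal E$, and (i) holds for it.

\medskip\noindent\emph{Step 3: the Bayes risk.} Let $Y^B$ be the posterior mean of $Y$, and let $\mathcal S=\spn\{y_k:k\in s\}$. Under any prior, every weighted estimator satisfies
\begin{equation}\label{eq:bayes}
E\Big(\|T-Y\|^2-\sum_jV_j\Big)\ge E\|Y^B-Y\|^2-E\sum_jV_j+E\dist^2(Y^B,\mathcal S).
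\end{equation}
Here the expectations include the prior, and the right side does not involve $T$. Since $\|Y\|\le N_1$, conditioning the prior on $\mathcal E$ moves $Y^B$ by at most $2N_1\Pr(\mathcal E^c\mid\text{data})$. It therefore changes the right side by $o(N_1^2)$, and we may evaluate that side under the unconditioned prior.

With probability tending to one, the $r$ rows selected in $\U_1$ are distinct, and so are the $r$ columns. The data on variable $j$ then consist of a vector $x_j\in\{-1,1\}^r$, and these vectors are independent and identically distributed. By Laplace's rule of succession,
\[
\frac{Y_j^B}{N_1}=\sigma_j\,\frac{\mathbf 1^Tx_j}{r+2}+o(1).
\]
We have $E\mu_j^2=1/3$ and $E(\mathbf 1^Tx_j)^2=r(r+2)/3$. Consequently
\begin{equation}\label{eq:gap}
\frac1{N_1^2}\Big(E\|Y^B-Y\|^2-E\sum_jV_j\Big)\longrightarrow\frac2{3(r+2)}-\frac2{3r}\ge-\frac4{3r^2}.
\end{equation}

\noindent\emph{Step 4: the distance to the span.} Take any real weights on the sample and divide them by $N_1$. Let $e\in\mathbb R^r$ list their totals over the selected rows of $\U_1$, each minus $1/(r+2)$. Define $e'$ in the same way for the columns. The squared distance from the weighted sum to the limiting value of $Y^B/N_1$ is
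\begin{equation}\label{eq:dist}
\sum_{j\text{ odd}}\sigma_j^2(e^Tx_j)^2+\sum_{j\text{ even}}\sigma_j^2(e'^Tx_j)^2 .
\end{equation}
Sample $A$ occupies $m_0$ rows and $2m_0$ columns, none of which meets sample $B$. Its total weight can be computed over either. So a sum of $m_0$ entries of $e$ exceeds a sum of $2m_0$ entries of $e'$ by $m_0/(r+2)\ge1/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:conflict}
\|e\|^2+\|e'\|^2\ge\frac1{16r}.
\end{equation}

The weights may depend on the $x_j$, so we need a lower bound for \eqref{eq:dist} that is uniform in $e$ and $e'$. Fix a unit vector $v$, and let $W=v^T(x_j-\tilde x_j)$, where $\tilde x_j$ is a conditionally independent copy of $x_j$ given $\mu_j$. Given $\mu_j$, the terms of $W$ are independent, symmetric and bounded by $2|v_i|$. Thus $EW^2=4/3$ and $EW^4\le48$. H\"older's inequality gives $E|W|\ge(4/3)^{3/2}/\sqrt{48}=2/9$, and hence $E|v^Tx_j|\ge1/9$.

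Let $\epsilon_j$ be independent random signs. Symmetrization, followed by the contraction principle for the $1$-Lipschitz function $|\cdot|$ \citep[Chapter~11]{BLM13}, gives
\begin{align*}
E\sup_{\|v\|\le1}\sum_{j\text{ odd}}\sigma_j^2\big(E|v^Tx_j|-|v^Tx_j|\big)
&\le2E\Big\|\sum_{j\text{ odd}}\epsilon_j\sigma_j^2x_j\Big\|\\
&\le2\Big(r\sum_j\sigma_j^4\Big)^{1/2}\le2\Big(\frac r{\nu\theta_0}\Big)^{1/2}<\frac1{216}.
\end{align*}
By Markov's inequality the supremum is at most $1/54$ with probability at least $3/4$. On that event, for all $v$,
\[
\Big\{\sum_{j\text{ odd}}\sigma_j^2(v^Tx_j)^2\Big\}^{1/2}\ge\sum_{j\text{ odd}}\sigma_j^2|v^Tx_j|\ge\Big(\frac1{27}-\frac1{54}\Big)\|v\|=\frac{\|v\|}{54}.
\]
The same argument applies to the even indices. With probability at least $1/2$ both events occur. Then \eqref{eq:conflict} shows that \eqref{eq:dist} is at least $1/(54^2\cdot16r)$ for all weights at once. Therefore
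\[
\liminf_{M\to\infty}N_1^{-2}E\dist^2(Y^B,\mathcal S)\ge c_1/r,\qquad c_1=1/(32\cdot54^2).
\]

Take $C$ so large that $r\ge4/c_1$. Together with \eqref{eq:gap}, this shows that for large $M$ the right side of \eqref{eq:bayes}, under the prior conditioned on $\mathcal E$, is at least
\[
\frac{c_1N_1^2}{2r}=\frac{c_1N^2m_0}{6\nu^2}\ge c\,\frac{N^2}\nu\,\theta_0 .
\]
Fix such an $M$. A maximum over the family is at least an average over it, and (ii) follows. \qed

\subsection*{Proof of Theorem~\ref{th:exact}}

Let $\bar y_A$ and $\bar y_B$ be the two sample means. Put $\bar y=(\bar y_A+\bar y_B)/2$ and $\Delta=\bar y_A-\bar y_B$. The vector of Hartley estimates is
\[
H=\bar y+aF\Delta,\qquad a=\frac{\bar n-1}{2(\bar n+1)},\qquad F=\diag\{(-1)^j\}.
\]
It is sufficient for $\mu$ and has distribution $N(\mu,I/r)$. Also $\Delta\sim N(0,\sigma^2I)$ with $\sigma^2=(\bar n+1)/(m_0\bar n)$, so that
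\begin{equation}\label{eq:const}
ra^2\sigma^2=\frac{(\bar n-1)^2}{4\bar n}.
\end{equation}
Let $\mathcal R$ be the span of the deviations of the response vectors from their own sample means. These deviations, $H$ and $\Delta$ are jointly normal and mutually uncorrelated, hence independent. The span of the sample is $\mathcal S=\spn(\bar y,\Delta,\mathcal R)$.

Orthogonal contrasts give $n-2$ independent normal vectors that span $\mathcal R$. The contrasts within clusters give $m_0(\bar n-1)$ vectors that are standard normal on the even coordinates and zero on the odd ones, and as many with the parities exchanged. The contrasts between clusters give $2m_0-2$ vectors with nonsingular covariance. Thus $\dim\mathcal R=\min(p,n-2)$ almost surely. Let $\Pi$ be the orthogonal projection on $\mathcal R^\perp$. Its rank is $d=(p-n+2)_+$.

\medskip\noindent\emph{Upper bound.} The estimator $T=\bar y+a(I-\Pi)F\Delta=H-a\Pi F\Delta$ lies in $\mathcal S$, so it is a weighted estimator. Its risk is $p/r+a^2\sigma^2d$ for every $\mu$. By \eqref{eq:const}, the risk ratio has the stated limit.

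\medskip\noindent\emph{Lower bound.} Give $\mu$ the prior $N(0,\omega^2I)$. The posterior mean is $\psi H$, where $\psi=\omega^2/(\omega^2+1/r)$. Since $\bar y\in\mathcal S$, every weighted estimator has Bayes risk at least
\[
\psi p/r+\psi^2a^2E\dist^2(F\Delta,\mathcal S).
\]
For $\gamma\le1$, letting $\omega\to\infty$ in the first term completes the proof.

Suppose that $\gamma>1$. Then eventually $p>n$, and $n=O(d)$. Write $H=(\omega^2+1/r)^{1/2}g$, where $g$ is standard normal and independent of $(\Delta,\mathcal R)$. As $\omega\to\infty$, the space $\mathcal S$ converges almost surely to $\spn(g,\Delta,\mathcal R)$. The orthogonal complement of $\spn(\Delta,\mathcal R)$ has dimension $d-1$, and the component of $g$ in it is isotropic. By Fatou's lemma the minimax risk is at least
\begin{equation}\label{eq:last}
\frac pr+a^2\Big(1-\frac1{d-1}\Big)E\Big\{\|\Pi F\Delta\|^2-\frac{(\Delta^T\Pi F\Delta)^2}{\|\Pi\Delta\|^2}\Big\}.
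\end{equation}
The expression in braces is the squared distance from $F\Delta$ to $\spn(\Delta,\mathcal R)$.

Given $\Pi$, both $\|\Pi F\Delta\|^2/\sigma^2$ and $\|\Pi\Delta\|^2/\sigma^2$ have the $\chi^2_d$ distribution. The variable $\Delta^T\Pi F\Delta/\sigma^2$ has conditional mean $\tr(\Pi F)$ and conditional variance at most $2d$.

Exchanging odd and even coordinates preserves the distribution of $\mathcal R$ and changes the sign of $F$. Hence $E\tr(\Pi F)=0$. Deleting one of the $n-2$ spanning vectors changes $\Pi$ by a projection of rank at most one, and so changes $\tr(\Pi F)$ by at most one. The Efron--Stein inequality \citep[Chapter~3]{BLM13} gives $V\{\tr(\Pi F)\}\le n$.

It follows that $\Delta^T\Pi F\Delta/\sigma^2=O_p(\sqrt d)$. The nonnegative expression in braces in \eqref{eq:last}, divided by $\sigma^2d$, therefore tends to one in probability. By Fatou's lemma, \eqref{eq:last} is at least $p/r+\{1-o(1)\}a^2\sigma^2d$, which matches the upper bound. \qed

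\begin{thebibliography}{99}\small

\bibitem[Bach(2017)]{Bach17} Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18(21):1--38.

\bibitem[Bankier(1986)]{B86} Bankier, M.~D. (1986). Estimators based on several stratified samples with applications to multiple frame surveys. \emph{Journal of the American Statistical Association}, 81:1074--1079.

\bibitem[Bardsley and Chambers(1984)]{BC84} Bardsley, P. and Chambers, R.~L. (1984). Multipurpose estimation from unbalanced samples. \emph{Applied Statistics}, 33:290--299.

\bibitem[Boucheron et~al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bousquet and Elisseeff(2002)]{BE02} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.

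\bibitem[Deville and S\"arndal(1992)]{DS92} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.

\bibitem[Fuller and Burmeister(1972)]{FB72} Fuller, W.~A. and Burmeister, L.~F. (1972). Estimators for samples selected from two overlapping frames. \emph{Proceedings of the Social Statistics Section, ASA}, 245--249.

\bibitem[Hartley(1962)]{H62} Hartley, H.~O. (1962). Multiple frame surveys. \emph{Proceedings of the Social Statistics Section, ASA}, 203--206.

\bibitem[Hayakawa(2026)]{Hay26} Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

\bibitem[Hayakawa et~al.(2022)]{HOL22} Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. \emph{Advances in Neural Information Processing Systems}, 35. arXiv:2107.09597.

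\bibitem[Kalton and Anderson(1986)]{KA86} Kalton, G. and Anderson, D.~W. (1986). Sampling rare populations. \emph{Journal of the Royal Statistical Society A}, 149:65--82.

\bibitem[Lohr(2011)]{L11} Lohr, S.~L. (2011). Alternative survey sample designs: sampling with multiple overlapping frames. \emph{Survey Methodology}, 37:197--213.

\bibitem[Lohr(2021)]{L21} Lohr, S.~L. (2021). Multiple-frame surveys for a multiple-data-source world. \emph{Survey Methodology}, 47:229--263.

\bibitem[Lohr and Rao(2000)]{LR00} Lohr, S.~L. and Rao, J.~N.~K. (2000). Inference from dual frame surveys. \emph{Journal of the American Statistical Association}, 95:271--280.

\bibitem[Lohr and Rao(2006)]{LR06} Lohr, S.~L. and Rao, J.~N.~K. (2006). Estimation in multiple-frame surveys. \emph{Journal of the American Statistical Association}, 101:1019--1030.

\bibitem[Merkouris(2004)]{M04} Merkouris, T. (2004). Combining independent regression estimators from multiple surveys. \emph{Journal of the American Statistical Association}, 99:1131--1139.

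\bibitem[Mickey(1959)]{Mi59} Mickey, M.~R. (1959). Some finite population unbiased ratio and regression estimators. \emph{Journal of the American Statistical Association}, 54:594--612.

\bibitem[Montanari(1987)]{M87} Montanari, G.~E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review}, 55:191--202.

\bibitem[Montanari and Ranalli(2009)]{MR09} Montanari, G.~E. and Ranalli, M.~G. (2009). Multiple and ridge model calibration. \emph{Proceedings of the Workshop on Calibration and Estimation in Surveys}, Statistics Canada.

\bibitem[Morikawa and Kim(2026)]{MK26} Morikawa, K. and Kim, J.~K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

\bibitem[Mourtada and Rosasco(2022)]{MoRo22} Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360:1055--1063.

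\bibitem[Ranalli et~al.(2013)]{RART13} Ranalli, M.~G., Arcos, A., Rueda, M.~d.~M. and Teodoro, A. (2013). Calibration estimation in dual frame surveys. arXiv:1312.0761.

\bibitem[Rao and Wu(2010)]{RW10} Rao, J.~N.~K. and Wu, C. (2010). Pseudo-empirical likelihood inference for multiple frame surveys. \emph{Journal of the American Statistical Association}, 105:1494--1503.

\bibitem[Renssen and Nieuwenbroek(1997)]{RN97} Renssen, R.~H. and Nieuwenbroek, N.~J. (1997). Aligning estimates for common variables in two or more sample surveys. \emph{Journal of the American Statistical Association}, 92:368--374.

\bibitem[Saegusa(2019)]{S19} Saegusa, T. (2019). Large sample theory for merged data from multiple sources. \emph{Annals of Statistics}, 47:1585--1615.

\bibitem[Singh and Wu(1996)]{SW96} Singh, A.~C. and Wu, S. (1996). Estimation for multiframe complex surveys by modified regression. \emph{Proceedings of the Survey Methods Section, Statistical Society of Canada}.

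\bibitem[Skinner and Rao(1996)]{SR96} Skinner, C.~J. and Rao, J.~N.~K. (1996). Estimation in dual frame surveys with complex designs. \emph{Journal of the American Statistical Association}, 91:349--356.

\bibitem[Tropp(2012)]{T12} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[van Erven and Cugliari(2015)]{vEC15} van Erven, T. and Cugliari, J. (2015). Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In \emph{Modeling and Stochastic Learning for Forecasting in High Dimensions}, 297--317. Springer.

\end{thebibliography}

\end{document}
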